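# Frequentist-Valid Bernstein–von Mises for Adaptive Linear Gaussian Control and Regression via Hidden Dither

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Nair and Janson showed that under adaptive sampling the posterior can be asymptotically normal while its credible sets have the wrong frequentist coverage. We show that a small intervention during data collection removes this discrepancy, even in feedback systems, where each outcome becomes the next covariate. Between an arbitrary controller and a linear Gaussian system we insert a hidden random dither, which uses no knowledge of the system matrices, the controller or the horizon. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the Gram matrix, and fix any $q>2$. Suppose the system is stabilizable, $\lambda_{\min}\to\infty$ in probability, and $\log^q\lambda_{\max}=o_p(\lambda_{\min})$. Then the dither has total energy $O_p(\log^q\lambda_{\max})$, and ordinary credible and Wald sets have asymptotically correct coverage *conditionally on everything the controller saw*. Unit roots, optional stopping and targets selected by the controller are allowed, and Lai–Wei stability is not needed. In adaptive Gaussian regression, $\lambda_{\min}\to\infty$ is the only design condition. Regret guarantees of order $\sqrt n\,\mathrm{polylog}(n/\eta)$ at confidence $1-\eta$ survive in probability, up to logarithmic factors. Conversely, without stabilizability no interface of vanishing average power gives these conclusions for every controller, and in regression the exponent $2$ in the energy cannot be lowered.

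## 1 Introduction

A bandit algorithm or learning controller chooses its measurements in response to earlier ones. An analyst then wants to quantify the remaining uncertainty, often without a tractable description of the algorithm. Bayesian uncertainty quantification (UQ) is attractive here, because the posterior depends on neither the sampling rule nor the stopping rule.

Du, Nair and Janson [1] proved Bernstein–von Mises (BvM) theorems for such data: under eigenvalue conditions, Bayesian UQ asymptotically agrees with Wald-type UQ. They also observed that both can have incorrect frequentist coverage when the stability condition of Lai and Wei [2] fails. Their examples are batched Thompson sampling with tied arms [3] and autoregression with a unit root, where the conflict is well known in econometrics [4]. They asked whether a data-dependent prior could make Bayesian UQ frequentist-valid in general.

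We pursue the same goal by another route. We keep the prior, the analysis and the algorithm's code, and slightly perturb the signals that the algorithm exchanges with its environment. The hard case is linear control, where the dynamics themselves feed noise back into the design. If a controller ignores its observations, then noising or withholding them does not change the data, so any non-normality caused by a unit root remains. A repair must also act on the dynamics. It has to do so through an unknown input matrix, which may reach only a few state coordinates directly.

**Contributions.** Section 3 constructs such a repair for every stabilizable linear Gaussian system. Under a mild strengthening of the eigenvalue condition in [1], the standardized least squares error becomes asymptotically standard normal and independent of the controller's whole record. The squared perturbations, summed over the entire experiment, are only polylogarithmic in the size of the Gram matrix. Section 4 treats adaptive Gaussian regression, including Gaussian multi-armed and contextual bandits, where the smallest eigenvalue need only diverge. Section 5 transfers high-probability performance guarantees to the perturbed experiment. Section 6 proves converses for stabilizability and for the energy exponent.

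**Notation and Terminology.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the operator norm. Dimensions are fixed. The noise variance is known and scaled to one. All data follow

$$y_t=\Theta z_t+\varepsilon_t,\qquad \Theta\in\mathbb R^{k\times d},\qquad \varepsilon_t\overset{iid}{\sim}\mathcal N(0,I_k).$$

Put

$$V_t=\sum_{s\le t}z_sz_s^\top,\qquad M_t=\sum_{s\le t}\varepsilon_sz_s^\top,\qquad S_t(H)=\frac{\langle H,M_t\rangle}{|HV_t^{1/2}|}.$$

When $V_t$ is invertible, the maximum likelihood estimator is $\hat\Theta_t=\Theta+M_tV_t^{-1}$. The statistic $S_t(H)$ is both the Wald pivot and the flat-prior posterior pivot in the submodel $\{\Theta+\theta H:\theta\in\mathbb R\}$.

An *interface* lets the algorithm work with perturbed values $(\tilde z_t,\tilde y_t)$, while the analyst keeps the true ones. Its *energy* is

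$$\mathcal E_t=\sum_{s\le t}\big(|z_s-\tilde z_s|^2+|y_s-\tilde y_s|^2\big).$$

The algorithm's *view* $\mathcal W_t$ is the $\sigma$-field generated by its independent random seed and $\tilde y_1,\dots,\tilde y_t$. We require $\tilde z_t$ to be $\mathcal W_{t-1}$-measurable. A set estimate reported at time $T$ is *conditionally valid* at level $\alpha$ if its coverage probability given $\mathcal W_T$ tends in probability to $1-\alpha$. This implies ordinary asymptotic frequentist validity.

## 2 Background

Stability [2] requires the Gram matrix to be asymptotically deterministic. Without it, one can use concentration bounds [5] or debiased estimators [6, 7], but logarithmic inflation is unavoidable in the worst case [7, 8]. Another approach is to design a particular algorithm to be stable. Wang and Janson [9] obtain Wald inference for a noisy certainty equivalent controller. Recent work does so for regularized contextual bandits [10], optimistic Thompson sampling [11] and regularized mirror descent [12], and [13] weakens stability to a directional condition. Our results allow arbitrary algorithms, and the Gram matrix may remain random.

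Conditional validity is more demanding. Chen and Andrews [14] show that for an unrestricted batched experiment, it rules out any improvement on using the last batch alone. They recover more information when the design is invariant to certain shifts of the data. Our dither can be understood as enforcing approximate invariance to every local shift of the parameter.

We build on two older ideas. The first is that adaptive Wald pivots are nearly normal once coverage is averaged over a smooth prior, as in Woodroofe's very weak expansions [15] and the discussion of local coverage in [1]. The second is to randomize the data used for selection, as in [16] and in Gaussian data splitting and fission [17, 18]. In regression, our Lemma 3 is a sequential version of the Gaussian splitting identity. Adding independent noise to every observation, however, costs energy at least linear in the horizon and does not address the dynamics. Neel and Roth [19] use differential privacy to bound bias and correct $p$-values in bandits. To our knowledge, no earlier result restores uncorrected Bayesian or Wald inference for arbitrary controllers of a dynamical system.

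## 3 Valid BvM on Linear Control Systems

Consider $x_{t+1}=Ax_t+Bu_t+\varepsilon_t$, with deterministic $x_1\in\mathbb R^k$ and at least one input coordinate. Thus $z_t=(x_t,u_t)$, $y_t=x_{t+1}$ and $\Theta=(A\ B)$. The system is *stabilizable* if $A+BK$ has spectral radius below one for some $K$. This is Assumption 1 of [1]. Neither the interface nor the controller needs to know or use such a $K$.

> **Algorithm 1: Dithered linear Gaussian control**
>
> **Input:** a controller and an exponent $q>2$.
>
> Draw a secret *key*: matrices $G_{0,m}\in\mathbb R^{d\times d}$ and vectors $\xi_{t,m}\in\mathbb R^d$, for $t,m\ge1$, with independent standard normal entries. Set $F_0=I$, $\delta_1=0$ and $\tilde x_1=x_1$. Write $\delta_t=(\delta_t^x,\delta_t^u)$.
>
> **For** $t=1,2,\dots$:
>
> 1. The controller proposes $\tilde u_t$. Set $\tilde z_t=(\tilde x_t,\tilde u_t)$ and $\tilde V_t=\sum_{s\le t}\tilde z_s\tilde z_s^\top$.
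> 2. Apply $u_t=\tilde u_t+\delta_t^u$. The system moves to $x_{t+1}$.
> 3. Set $\ell_t=1+\log\det(I+\tilde V_t)$, $\phi_t=\ell_t^{-q/4}\tilde z_t$, and
> $$F_t=F_{t-1}+\phi_t\phi_t^\top,\qquad G_{t,m}=G_{t-1,m}+\xi_{t,m}\phi_t^\top,\qquad a_{t,m}=G_{t,m}F_t^{-1}\tilde z_t.$$
> 4. Set $\delta_{t+1}=\sum_{m=1}^t m^{-2}a_{t+1-m,m}$. Report $\tilde y_t=\tilde x_{t+1}=x_{t+1}-\delta_{t+1}^x$ to the controller.

Hence $z_t=\tilde z_t+\delta_t$. Each $a_{t,m}$ is the fitted value from a weighted regression of pure noise on the controller's covariates, and it is released $m$ rounds later. Only finitely many key entries are needed by any finite time.

The interface does not depend on $\Theta$, so the posterior given the true data has its usual form:

$$\pi(\Theta'\mid\text{data})\propto\pi(\Theta')\exp\Big(-\tfrac12\big|(\Theta'-\hat\Theta_T)V_T^{1/2}\big|^2\Big).\tag{1}$$

We write $\mathcal N(\hat\Theta_T,V_T^{-1})$ for the Gaussian law proportional to the exponential factor.

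**Theorem 1.** *For each $n$, run Algorithm 1 with parameter $\Theta_n$, an arbitrary controller, and an almost surely finite stopping time $T=T_n$ of the controller's view. Assume:*

*(i) The $\Theta_n$ lie in a fixed compact set of stabilizable systems.*

*(ii) $\lambda_{\min}(V_T)\overset p\to\infty$ and $\log^q\lambda_{\max}(V_T)=o_p(\lambda_{\min}(V_T))$.*

*(iii) The prior density $\pi$ is bounded, continuous and positive.*

*Then the following hold.*

*(a) $\mathcal E_T=O_p(\log^q\lambda_{\max}(V_T))$.*

*(b) There is a matrix $Z_n$ of independent standard normal entries, independent of $\mathcal W_T$, such that*

$$(\hat\Theta_T-\Theta_n)V_T^{1/2}=Z_n+o_p(1).$$

*(c) $\|\pi(\cdot\mid\mathrm{data})-\mathcal N(\hat\Theta_T,V_T^{-1})\|_{\mathrm{TV}}\overset p\to0$.*

*(d) Let $H=H_n\ne0$ be any $\mathcal W_T$-measurable $k\times d$ matrix. The equal-tailed credible interval and the Wald interval for $\langle H,\Theta_n\rangle$ are conditionally valid. So are the credible and Wald ellipsoids of the form $\{\Theta':|(\Theta'-\hat\Theta_T)V_T^{1/2}|\le r\}$. Moreover, $S_T(H)$ differs by $o_p(1)$ from a standard normal variable independent of $\mathcal W_T$.*

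The parameter may vary with $n$, so roots at or near one are included. Condition (ii) replaces the logarithm in Theorem 1 of [1] by its $q$th power. It holds, for example, whenever both eigenvalues grow like positive powers of $n$. In that case the energy of the entire experiment is $O_p(\log^q n)$.

The proof, in Appendix A.1, shows that the controller can hardly distinguish a change in the parameter from a change in the key. Changing $\Theta$ by $H$ adds a disturbance $H\tilde z_t$ to the dynamics. Suppose the interface concealed that disturbance from the controller and used the input to damp its effect with a stabilizing gain $K$. The required perturbation would be

$$\sum_{m=1}^{t-1} R_mH\tilde z_{t-m},\qquad R_m=\begin{pmatrix}I\\K\end{pmatrix}(A+BK)^{m-1}.\tag{2}$$

This is a time-domain form of the Bézout identity for stabilizable systems [20]. The interface cannot compute (2). But $R_m$ decays exponentially, so (2) is produced by a finite-norm shift of the key, whichever stabilizable system is the true one. The existence of that shift is enough to give an exact conditional Gaussian identity. The weights $\ell_t^{-q/4}$ then make the key's contribution to the identity negligible.

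## 4 Valid BvM on Adaptive Linear Regression

Now let the algorithm choose the whole covariate, so that $z_t=\tilde z_t$. Exogenous contexts can be included in its seed. Use step 3 of Algorithm 1 with the single lag $m=1$, with $G_{0,1}\in\mathbb R^{k\times d}$ and $\xi_{t,1}\in\mathbb R^k$, and report

$$\tilde y_t=y_t-a_{t,1}.\tag{3}$$

**Theorem 2.** *For each $n$, run an arbitrary algorithm behind (3), with parameter $\Theta_n$ and an almost surely finite stopping time $T=T_n$ of its view. Assume:*

*(i) The sequence $\Theta_n$ is bounded.*

*(ii) $\lambda_{\min}(V_T)\overset p\to\infty$.*

*(iii) The prior density is bounded, continuous and positive.*

*Then conclusions (a)–(d) of Theorem 1 hold. In addition, without (i)–(iii) and in finite samples, the rows of $M_T+G_{T,1}$ are independent $\mathcal N(0,V_T+F_T)$ vectors conditionally on $\mathcal W_T$.*

The proof is also in Appendix A.1. No relation between the two extreme eigenvalues is needed. Without an interface, $\lambda_{\min}\to\infty$ does not even ensure consistency [2, Example 1]. The theorem covers Gaussian Thompson sampling with tied arms, batched or not, whenever every arm's count diverges. It also covers inference on the arm that the algorithm declares best. Since the analyst knows $G_{T,1}$ and $F_T$, the last assertion gives exact conditional confidence sets.

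## 5 Cost to the Algorithm

Let $P_0$ be the law of an algorithm's view when it runs without an interface. Let $P$ be the law behind Algorithm 1 or (3), at the same parameter.

**Theorem 3.** *Let $L\ge1$ and $0<\eta<1$. Let $E\in\mathcal W_n$ be an event on which $\ell_n\le L$, and suppose $P_0(E)\ge1-\eta$. Then*

$$P(E^c)\le\frac{C(1+\|\Theta\|^2)L^{1+q/2}}{\log(1/\eta)},$$

*where $C$ depends only on $k$ and $d$.*

**Corollary 1.** *Fix a control system, a cost matrix $Q\succ0$, a benchmark average cost $J_*$, and $c>0$. Suppose that, without an interface, a sequence of controllers satisfies*

$$\sum_{t\le n}z_t^\top Qz_t\le nJ_*+\sqrt n\log^c n$$

*with probability at least $1-e^{-\log^3n}$. Behind Algorithm 1 with $q=3$, the true cost is at most $nJ_*+\sqrt n(\log^cn+\log^2n)$ with probability tending to one.*

Both proofs are in Appendix A.2. A regret bound of the form $\sqrt n\,\mathrm{polylog}(n/\eta)$, as studied in [21], supplies the hypothesis on taking $\eta=e^{-\log^3n}$. The rate $\sqrt n$ is minimax optimal for this problem [22]. In linear bandits with bounded actions, $\ell_n=O(\log n)$ and pseudo-regret is a function of the view. Theorem 3 therefore transfers bounds such as those of [5] directly.

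## 6 Limits on Any Interface

A *general interface* is any causal randomized rule that produces the reports and, in control, the applied inputs. It sees the true data and the algorithm's proposals so far, but not the algorithm's seed. It may depend on the horizon. In regression it leaves the covariates unchanged.

By the Hautus criterion [23], a system fails to be stabilizable exactly when there are $\rho\in\mathbb C$ and $v\in\mathbb C^k\setminus\{0\}$ with

$$v^*A=\rho v^*,\qquad v^*B=0,\qquad |\rho|\ge1.\tag{4}$$

**Theorem 4.** *Fix an initial state and a system satisfying (4). There is a fixed $H\neq0$ with the following property, even for interfaces that know the system.*

*(a) If $|\rho|=1$, then for every controller and general interface,*

$$\mathbb P(S_n(H)>0)\to\begin{cases}\mathbb P(\chi_1^2>1)\approx0.317,&\rho=\pm1,\\ e^{-1}\approx0.368,&\text{otherwise.}\end{cases}$$

*(b) If $|\rho|>1$, let the controller propose independent standard normal inputs. For every general interface with $\mathbb E\mathcal E_n=o(n)$, there is a $\mathcal W_n$-measurable $Y_n$ such that $(Y_n,S_n(H))$ converges in law to a Gaussian pair with nonzero correlation.*

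In either case the last conclusion of Theorem 1(d) fails. Part (b) concerns interfaces of vanishing average power and does not exclude larger ones. Together with Theorem 1, part (a) clarifies the unit-root example of [1]: for $x_{t+1}=x_t+bu_t+\varepsilon_t$, it can be repaired under condition (ii) if $b\ne0$, and cannot be repaired if $b=0$. The proof is in Appendix A.3.

For bounded covariates, Theorem 2 uses energy $O_p(\log^qn)$ over $n$ rounds, for any $q>2$. No exponent below $2$ suffices, even for unconditional coverage at a known horizon with a well-excited design.

**Theorem 5.** *Consider regression with $k=1$ and $d=2$. Let $b_n\ge0$ satisfy $b_n=o\big((\log n/\log\log n)^2\big)$. For every sequence of general interfaces, there are parameters $\Theta_n\in[-1,1]\times\{0\}$ and algorithms with $|z_t|\le\sqrt2$ and, for large $n$, $\lambda_{\min}(V_n)\ge\sqrt n$, such that for every $r>0$,*

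$$\mathbb P\Big(\mathcal E_n\le b_n\ \text{ and }\ |(\hat\Theta_n-\Theta_n)V_n^{1/2}|\le r\Big)\to0.$$

Thus, for an interface that keeps to this budget, the Wald ellipsoid has worst-case coverage tending to zero. The proof, in Appendix A.4, uses a slowly rotating design in the spirit of [2, 7, 8]. The new step is to control an arbitrary interface. The design has $J\asymp\log n/\log\log n$ phases. Energy $\sigma^2$ in a phase leaves a bias of order $1/\sigma$, and these biases add up to $\sqrt J/\sigma$ standard errors. Keeping that bounded requires total energy of order $J^2$.

## 7 Discussion and Future Work

In the linear Gaussian settings above, the gap between Bayesian and frequentist UQ can be closed without analyzing the algorithm or widening any interval. The relevant structural condition is stabilizability of the system, in place of stability of the design.

The interface must be installed before data collection, and the algorithm must not see the key or the unperturbed data. Our results therefore do not repair existing datasets, and they do not settle the question about data-dependent priors as posed in [1]. Apart from the exact statement in Theorem 2, our coverage guarantees are asymptotic. Convergence may be slow for barely stabilizable systems, and we have not studied it numerically. Non-Gaussian noise, growing dimension, and removal of the second part of Theorem 1(ii) remain open.

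## A Main Theorems

We treat the two models together. In control, $R_m$ is given by (2) for a stabilizing $K$. In regression, $\delta_t=0$, the only lag is $m=1$, and $R_1=I_k$. Define

$$\kappa^2=\sum_m m^4|R_m|^2,\qquad D_t=\sum_m m^2R_m^\top G_{t,m},$$

$$\tilde M_t=\sum_{s\le t}\varepsilon_s\tilde z_s^\top,\qquad N_t=M_t-\tilde M_t=\sum_{s\le t}\varepsilon_s\delta_s^\top,\qquad W_t=I+\tilde V_t.$$

The series converge absolutely, almost surely, because $R_m$ decays exponentially. Let $\mathcal F_t$ be generated by the seed, all $G_{0,m}$, and all $\varepsilon_s,\xi_{s,m}$ with $s\le t$. Then $\tilde z_t$, $\delta_t$, $\ell_t$ and $\phi_t$ are $\mathcal F_{t-1}$-measurable. The lemmas used below are proved in Appendix B.

### A.1 Proof of Theorems 1 and 2

The finite-sample assertion of Theorem 2 is Lemma 3 with $R_1=I_k$. For the rest we drop the subscript $T$.

We may take $\kappa$ bounded in $n$. Indeed, if $K$ stabilizes $(A,B)$, then $A+BK$ is a strict contraction in some norm. The same $K$ gives a uniform contraction on a neighborhood of $(A,B)$, and finitely many such neighborhoods cover the compact set.

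*Part (a).* Lemma 2 gives $\mathcal E+|N|^2\le X\ell^q$ with $X=O_p(1)$. Since $\operatorname{tr}\tilde V\le2\operatorname{tr}V+2\mathcal E$,

$$e^{(\ell-1)/d}\le1+\operatorname{tr}\tilde V\le(1+2\operatorname{tr}V+2X)\ell^q.$$

Hence $\ell\le C+2d\log(1+2\operatorname{tr}V+2X)$, and so

$$\mathcal E+|N|^2=O_p(\log^q\lambda_{\max}(V)).\tag{5}$$

*Comparison of Gram matrices.* In control, the triangle inequality gives, for every unit vector $w$,

$$\big|(w^\top Vw)^{1/2}-(w^\top\tilde Vw)^{1/2}\big|\le\mathcal E^{1/2}.$$

Together with (5) and condition (ii), this yields

$$\lambda_{\min}(W)\overset p\to\infty,\qquad W^{-1/2}VW^{-1/2}\overset p\to I,\qquad NW^{-1/2}\overset p\to0.\tag{6}$$

In regression, $V=\tilde V$ and $N=0$, so (6) needs only $\lambda_{\min}(V)\overset p\to\infty$. In both models, Lemma 5 now gives

$$W^{1/2}V^{-1/2}\overset p\to I.\tag{7}$$

*Part (b).* By Lemma 3, $Y=(\tilde M+D)W^{-1/2}$ is centered Gaussian given $\mathcal W_T$. Its conditional covariance operator $\Sigma$ is positive definite, because $R_1$ is injective and $F\succ0$. By (9), (6) and Lemma 4,

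$$\|\Sigma-I\|\le\|W^{-1}\|+\kappa^2\|W^{-1/2}FW^{-1/2}\|\overset p\to0.$$

Thus $Z_n=\Sigma^{-1/2}Y$ is standard Gaussian and independent of $\mathcal W_T$, and $Y=Z_n+o_p(1)$. Using (6), (7) and Lemma 4 again,

$$(\hat\Theta-\Theta_n)V^{1/2}=MV^{-1/2}=\big(Y-DW^{-1/2}+NW^{-1/2}\big)W^{1/2}V^{-1/2}=Z_n+o_p(1).$$

*Part (c).* Part (b) implies $\hat\Theta-\Theta_n\overset p\to0$, after which we argue as in [1]. Let $\nu=\mathcal N(\hat\Theta,V^{-1})$ and $g=\pi/\pi(\Theta_n)$. By (1), the posterior has density $g/\int g\,d\nu$ with respect to $\nu$. Its total variation distance from $\nu$ is therefore at most

$$\tfrac12\Big|1-\int g\,d\nu\Big|+\tfrac12\int|g-1|\,d\nu\le\int|g-1|\,d\nu.$$

The $\nu$-mass of any fixed-radius ball around $\Theta_n$ tends to one in probability. The functions $g$ are uniformly bounded, and $\pi$ is uniformly continuous and bounded away from zero on compact sets. So the last integral tends to zero in probability.

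*Part (d).* By (b) and (7),

$$\frac{\langle H,\hat\Theta-\Theta_n\rangle}{|HV^{-1/2}|}=\Big\langle\frac{HW^{-1/2}}{|HW^{-1/2}|},Z_n\Big\rangle+o_p(1),\qquad S_T(H)=\Big\langle\frac{HW^{1/2}}{|HW^{1/2}|},Z_n\Big\rangle+o_p(1).$$

Both unit matrices are $\mathcal W_T$-measurable. Each inner product on the right is therefore standard normal and independent of $\mathcal W_T$.

Call the first one $\zeta_n$. By (c), the posterior distribution function of $\langle H,\Theta\rangle$, evaluated at the truth, is $\Phi(-\zeta_n)+o_p(1)$. For either interval, the coverage event thus differs from $\{|\zeta_n|\le\Phi^{-1}(1-\alpha/2)\}$ on an event of vanishing probability. Taking conditional expectations proves conditional validity.

Finally, by (c) the squared radius of the credible ellipsoid tends in probability to the $1-\alpha$ quantile of $\chi^2_{kd}$. The same argument with $|Z_n|^2$ handles both ellipsoids. ∎

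### A.2 Proof of Theorem 3 and Corollary 1

Let $\tau$ be the largest $t\le n$ with $\ell_t\le L$, where $\ell_0=1$. Since $\ell_t$ is nondecreasing and $\mathcal W_{t-1}$-measurable, $\tau$ is a stopping time of the view. Also $E\subseteq\{\tau=n\}$, so $E\in\mathcal W_\tau$.

Behind the interface,

$$\tilde y_t=\Theta\tilde z_t+f_t+\varepsilon_t,\qquad f_t=\Theta\delta_t-(y_t-\tilde y_t),$$

and $f_t$ is a function of the key and the view before round $t$. Condition on the key, apply the chain rule for Gaussian relative entropies, and average over the key using convexity. With Lemma 2, this gives

$$\mathrm{KL}\big(P|_{\mathcal W_\tau}\,\big\|\,P_0|_{\mathcal W_\tau}\big)\le\tfrac12\mathbb E\sum_{t\le\tau}|f_t|^2\le\tfrac12(1+\|\Theta\|^2)\,\mathbb E\mathcal E_\tau\le C(1+\|\Theta\|^2)L^{1+q/2}.$$

By data processing, the left side is at least $P(E^c)\log(1/\eta)-\log2$. This proves the theorem.

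For the corollary, let $E$ be the event that the assumed cost bound holds for $(\tilde z_t)$. On $E$ we have $\operatorname{tr}\tilde V_n=O(n)$, so $\ell_n\le C\log n$. Theorem 3 gives $P(E^c)=O(\log^{-1/2}n)$, and Lemma 2 gives $\mathcal E_n1_E=O_p(\log^{5/2}n)$. By the triangle inequality,

$$\Big(\sum_{t\le n}z_t^\top Qz_t\Big)^{1/2}\le\Big(\sum_{t\le n}\tilde z_t^\top Q\tilde z_t\Big)^{1/2}+(\|Q\|\mathcal E_n)^{1/2}.$$

On $E$, the additional cost is therefore $O_p(\sqrt n\log^{5/4}n)=o_p(\sqrt n\log^2n)$. ∎

### A.3 Proof of Theorem 4

Put $s_t=v^*x_t$ and $\eta_t=v^*\varepsilon_t$. Whatever inputs are applied, (4) gives $s_{t+1}=\rho s_t+\eta_t$.

*Part (a).* Take $|v|=1$, with $v$ real if $\rho=\pm1$. Define $H$ by $Hz=\operatorname{Re}(\rho vv^*x)$ for $z=(x,u)$. Then $\langle\varepsilon_t,Hz_t\rangle=\operatorname{Re}(\bar\eta_t\rho s_t)$. Expanding $|s_{t+1}|^2$ and summing,

$$2\langle H,M_n\rangle=|s_{n+1}|^2-|s_1|^2-\sum_{t\le n}|\eta_t|^2.$$

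The last sum divided by $n$ tends to one. If $\rho=\pm1$, then $|s_{n+1}|^2/n$ converges in law to $\chi_1^2$.

Otherwise, the Gaussian variable $s'=\sum_{t\le n}\rho^{n-t}\eta_t$ satisfies $\mathbb E|s'|^2=n$ and $\mathbb E(s')^2=O(1)$, because $\rho^2\ne1$. Hence $|s_{n+1}|^2/n$ converges in law to a standard exponential variable. Both limits in (a) follow.

*Part (b).* Multiply $v$ by a complex scalar so that $|\operatorname{Re}v|=1$. Define $Hz=(\operatorname{Re}v)u^{(1)}$, where $u^{(1)}$ is the first input coordinate. Let $\beta_t=\tilde u_t^{(1)}$, $c_0=0$, and $c_t=\beta_t+c_{t-1}/\rho$. The variable

$$Y_n=n^{-1/2}\operatorname{Re}\sum_{t\le n}v^*(\tilde x_{t+1}-\rho\tilde x_t)\,c_t$$

is $\mathcal W_n$-measurable. With $e_t=v^*(x_t-\tilde x_t)$, summation by parts gives

$$\sum_{t\le n}(e_{t+1}-\rho e_t)c_t=e_{n+1}c_n-\rho\sum_{t\le n}e_t\beta_t.$$

Here $c_n=O_p(1)$ and $e_{n+1}=o_p(\sqrt n)$. The error $e_t$ is fixed before $\beta_t$ is revealed, so the last sum is a martingale with second moment $o(n)$. Consequently,

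$$Y_n=n^{-1/2}\operatorname{Re}\sum_{t\le n}\eta_tc_t+o_p(1).$$

Similarly, $\sum_{t\le n}(\operatorname{Re}\eta_t)(u_t^{(1)}-\beta_t)$ has second moment $o(n)$, and $n^{-1}\sum_{t\le n}(u_t^{(1)})^2\overset p\to1$. Hence

$$S_n(H)=n^{-1/2}\sum_{t\le n}(\operatorname{Re}\eta_t)\beta_t+o_p(1).$$

Given $(\beta_t)$, the two leading terms are jointly centered Gaussian. Their conditional covariance matrix converges to a constant, by the law of large numbers for the stable autoregression $(c_t)$. Since $\mathbb E\beta_tc_t=1$, the limiting off-diagonal entry is $\operatorname{Re}(v^*\operatorname{Re}v)=1$. ∎

### A.4 Proof of Theorem 5

Take $n$ large and set

$$J=\Big\lfloor\frac{\log n}{5\log\log n}\Big\rfloor,\qquad n_j=\lceil\sqrt n\rceil J^{2j},\qquad \sigma=(1+b_n)^{1/4}.$$

Then $\sum_{j=1}^Jn_j\le n$, $1\le\sigma^2=o(J)$, and $1+b_n=o(J\sigma^2)$.

*The algorithm.* For each $\vartheta\in\mathbb R$, we pair the parameter $(\vartheta,0)$ with the following algorithm, which has $\vartheta$ built in as a constant. In phase $j=1,\dots,J$ it uses the covariate $(1,g_j)$ for $n_j$ rounds, starting from $g_1=0$. Let $\bar y_j$ and $\bar y_j'$ be the means of the true and reported outcomes in that phase. Using independent standard normal variables $\tau_j$ from its seed, the algorithm sets

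$$c_j=\operatorname{sign}\big(\sqrt{n_j}(\bar y_j'-\vartheta)+\sigma\tau_j\big),\qquad g_{j+1}=g_j+c_jJ^{-j}.$$

After phase $J$ it uses the zero covariate.

We have $|g_j|\le1$ and $n_j(g_{j+1}-g_j)^2=n_0$. Grouping the phases in consecutive pairs,

$$\lambda_{\min}(V_n)\ge\frac{\det V_n}{\operatorname{tr}V_n}\ge\frac12\min_g\sum_{j=1}^Jn_j(g_j-g)^2\ge\frac{n_0\lfloor J/2\rfloor}4\ge\sqrt n.$$

*Reduction to a sum.* Put $\zeta_j=\sqrt{n_j}(\bar y_j-\vartheta)$ and $\Delta_j=\sqrt{n_j}(\bar y_j-\bar y_j')$. The $\zeta_j$ are standard normal, and $\sum_j\Delta_j^2\le\mathcal E_n$ by Cauchy–Schwarz.

For $H=(g_{J+1},-1)$, in phase $j$ we have $Hz_t=J^{-j}w_j$, where $w_j=\sum_{i=j}^Jc_iJ^{j-i}$ satisfies $|w_j-c_j|\le2/J$. Therefore

$$|M_nV_n^{-1/2}|\ge S_n(H)=\frac{\sum_jw_j\zeta_j}{|w|}=\frac{\sum_jc_j\zeta_j+O_p(1)}{\sqrt J\,(1+o(1))}.\tag{8}$$

*Averaging over the parameter.* Now draw $\vartheta\sim\mathcal N(0,1)$, independently of all seeds and noise. For $j\le J$, let $\mathcal I_j$ be generated by the interface's seed, the true outcomes through phase $j$, and the variables $\sigma\tau_i-\sqrt{n_i}\vartheta$ for $i<j$. Let $\mathcal I_{J+1}$ be the full $\sigma$-field. By induction, $\Delta_j$ is $\mathcal I_j$-measurable and $c_j$ is $\mathcal I_{j+1}$-measurable.

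Apart from the independent seed, the generators of $\mathcal I_j$ are nonadaptive Gaussian observations of $\vartheta$. So $\vartheta$ is conditionally Gaussian with precision

$$p_j=1+\sum_{i=1}^jn_i+\sigma^{-2}\sum_{i=1}^{j-1}n_i=n_j(1+O(J^{-2})).$$

Define

$$e_j=\mathbb E[\zeta_j\mid\mathcal I_j],\qquad \zeta_j'=\zeta_j-e_j,\qquad \zeta_j''=\mathbb E[\zeta_j'\mid\mathcal I_{j+1}].$$

Given $\mathcal I_j$, the variable $\zeta_j'$ is $\mathcal N(0,s_j^2)$ with $s_j^2=n_j/p_j\in[1/2,1]$. Thus $\mathbb Ee_j^2=1-s_j^2=O(J^{-2})$. For $j<J$ we also have $\mathbb E(\zeta_j'-\zeta_j'')^2=n_j/p_{j+1}\le J^{-2}$, while $\zeta_J''=\zeta_J'$. Hence

$$\sum_jc_j\zeta_j=\sum_jc_j\zeta_j''+O_p(1).$$

Each $c_j\zeta_j''$ is $\mathcal I_{j+1}$-measurable and has second moment at most one. Subtracting its conditional mean $\mu_j$ given $\mathcal I_j$ leaves martingale differences, so

$$\sum_jc_j\zeta_j=\sum_j\mu_j+O_p(\sqrt J).$$

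*The drift.* We have $c_j=\operatorname{sign}(e_j-\Delta_j+\zeta_j'+\sigma\tau_j)$, and $\tau_j$ is independent of $(\mathcal I_j,\zeta_j')$. Gaussian integration by parts gives

$$\mu_j=\mathbb E[c_j\zeta_j'\mid\mathcal I_j]=\frac{2s_j^2}{\sqrt{2\pi(s_j^2+\sigma^2)}}\exp\Big(-\frac{(e_j-\Delta_j)^2}{2(s_j^2+\sigma^2)}\Big)\ge\frac{1\{|e_j-\Delta_j|\le\sigma\}}{6\sigma}.$$

With probability tending to one, $\sum_je_j^2\le1$. If also $\mathcal E_n\le b_n$, then $\sum_j(e_j-\Delta_j)^2\le2+2b_n=o(J\sigma^2)$. At least half of the indicators then equal one, so $\sum_j\mu_j\ge J/(12\sigma)$.

Let $r_n=(\sqrt J/\sigma)^{1/2}$, which tends to infinity. By (8),

$$\mathbb P\big(\mathcal E_n\le b_n,\ |M_nV_n^{-1/2}|\le r_n\big)\to0.$$

This probability is averaged over $\vartheta$, and $[-1,1]$ has positive prior mass. So there are fixed values $\vartheta_n\in[-1,1]$ along which the conditional probability also tends to zero. These values and their algorithms prove the theorem. ∎

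## B Technical Lemmas

The first lemma is a version of the standard least squares recursion in [2].

**Lemma 1.** *In a given filtration, let $\psi_t\in\mathbb R^d$ be predictable. Let $\xi_t$ be adapted, centered and independent of the past, with $\mathbb E|\xi_t|^2=r$. Let $G_0$ be square integrable and known at time zero. Put*

$$\Lambda_t=I+\sum_{s\le t}\psi_s\psi_s^\top,\qquad G_t=G_0+\sum_{s\le t}\xi_s\psi_s^\top.$$

*If $\log\det\Lambda_t\le L$ for all $t$, then for every almost surely finite stopping time $T$,*

$$\mathbb E\Big[|G_T\Lambda_T^{-1/2}|^2+\sum_{t\le T}|G_t\Lambda_t^{-1}\psi_t|^2\Big]\le\mathbb E|G_0|^2+2rL.$$

*Proof.* Let $h_t=\psi_t^\top\Lambda_t^{-1}\psi_t\in[0,1)$ and $w_t=G_{t-1}\Lambda_{t-1}^{-1}\psi_t$. Write $\mathbb E_{t-1}$ for expectation given the past. The Sherman–Morrison formula gives

$$G_t\Lambda_t^{-1}\psi_t=(1-h_t)w_t+h_t\xi_t,$$

$$\mathbb E_{t-1}|G_t\Lambda_t^{-1/2}|^2=|G_{t-1}\Lambda_{t-1}^{-1/2}|^2-(1-h_t)|w_t|^2+rh_t.$$

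The first vector has conditional second moment $(1-h_t)^2|w_t|^2+rh_t^2$. So the bracketed process in the lemma has conditional drift at most $2rh_t$. Moreover,

$$h_t=1-\frac{\det\Lambda_{t-1}}{\det\Lambda_t}\le\log\frac{\det\Lambda_t}{\det\Lambda_{t-1}},$$

so $\sum_th_t\le L$. Apply optional stopping at $T\wedge n$, and then Fatou's lemma. ∎

**Lemma 2 (Energy).** *For every parameter, algorithm and $L\ge1$,*

$$\mathbb E\sup_{t:\,\ell_t\le L}\big(\mathcal E_t+|N_t|^2\big)\le C_{k,d}\,L^{1+q/2}.$$

*Consequently, $X=\sup_t\ell_t^{-q}(\mathcal E_t+|N_t|^2)$ satisfies $\mathbb EX\le C_{k,d,q}$.*

*Proof.* For each lag, apply Lemma 1 with $\psi_t=\phi_t1\{\ell_t\le L\}$. Its hypothesis holds because $F_t\preceq W_t$ and $\ell_t$ is nondecreasing. Since $a_{t,m}=\ell_t^{q/4}G_{t,m}F_t^{-1}\phi_t$, monotone convergence gives

$$\mathbb E\sum_{t:\,\ell_t\le L}|a_{t,m}|^2\le C_{k,d}\,L^{1+q/2}.$$

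In regression, this bounds the energy directly. In control, $|y_s-\tilde y_s|\le|\delta_{s+1}|$ and $\delta_1=0$. Cauchy–Schwarz and $\sum_m m^{-2}\le2$ then give

$$\mathcal E_t\le2\sum_{s\le t}|\delta_{s+1}|^2\le4\sum_m m^{-2}\sum_{s\le t}|a_{s,m}|^2,$$

which proves the energy bound.

The process $\sum_{s\le t}1\{\ell_s\le L\}\varepsilon_s\delta_s^\top$ is a martingale. By Doob's inequality, its expected squared supremum is at most $4k\,\mathbb E\sup_{\ell_t\le L}\mathcal E_t$. This proves the first claim.

Splitting time into the ranges $2^j\le\ell_t<2^{j+1}$ gives

$$\mathbb EX\le C\sum_{j\ge0}2^{-jq}\,2^{(j+1)(1+q/2)},$$

which is finite because $q>2$. ∎

**Lemma 3 (Exact conditional normality).** *Consider regression or a stabilizable control system. For every almost surely finite stopping time $T$ of the view, $\tilde M_T+D_T$ is centered Gaussian given $\mathcal W_T$. For each $k\times d$ matrix $H$,*

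$$\operatorname{Var}\big(\langle H,\tilde M_T+D_T\rangle\mid\mathcal W_T\big)=|H\tilde V_T^{1/2}|^2+\sum_m m^4|R_mHF_T^{1/2}|^2.\tag{9}$$

*Proof.* Since $\{T=n\}\in\mathcal W_n$, it suffices to treat a deterministic time $n$. Let $U$ collect all $G_{0,m}$ and all $\xi_{t,m}$ with $t\le n$. Its law $\gamma$ is a countable product of standard Gaussians.

Fix the seed and the reports $\tilde y_1,\dots,\tilde y_n$. This fixes $\tilde z_t$, $\phi_t$ and $F_t$ for $t\le n$. The perturbations $\delta_t$ and $\delta_t'=y_t-\tilde y_t$ become linear functions of $U$, and the noise is

$$\varepsilon_t(U)=\tilde y_t+\delta_t'(U)-\Theta\big(\tilde z_t+\delta_t(U)\big).$$

Neither $\delta_t$ nor $\delta_t'$ depends on the current or later reports. Given the seed and key, the reports therefore have joint density $(2\pi)^{-kn/2}f(U)$, where

$$f(U)=\exp\Big(-\tfrac12\sum_{t\le n}|\varepsilon_t(U)|^2\Big).$$

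By Bayes' rule, the law of $U$ given $\mathcal W_n$ is proportional to $f(U)\gamma(dU)$.

With the view still fixed, define a shift $h$ of the key by

$$G_{0,m}\mapsto G_{0,m}+m^2R_mH,\qquad \xi_{t,m}\mapsto\xi_{t,m}+m^2R_mH\phi_t.$$

It satisfies

$$|h|^2=\sum_m m^4|R_mHF_n^{1/2}|^2<\infty,\qquad \langle h,U\rangle=\langle H,D_n\rangle.$$

The shift adds $m^2R_mHF_t$ to $G_{t,m}$, and hence adds $m^2R_mH\tilde z_t$ to $a_{t,m}$. We claim that

$$\varepsilon_t(U+h)=\varepsilon_t(U)+H\tilde z_t.\tag{10}$$

In regression this is immediate. In control, $\delta_t'=\delta_{t+1}^x$ and $\Theta R_m=(A+BK)^m$. The change in $\delta_t'-\Theta\delta_t$ is therefore

$$\sum_{m=1}^t(A+BK)^{m-1}H\tilde z_{t+1-m}-\sum_{m=1}^{t-1}(A+BK)^mH\tilde z_{t-m}=H\tilde z_t,$$

which proves (10). It follows that

$$f(U+h)=f(U)\exp\Big(-\langle H,\tilde M_n\rangle-\tfrac12|H\tilde V_n^{1/2}|^2\Big).$$

For square-summable $h$, the Cameron–Martin formula states that

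$$\int f(U)\,\gamma(dU)=\int f(U+h)\,e^{-\langle h,U\rangle-|h|^2/2}\,\gamma(dU).$$

Substituting and dividing by $\int f\,d\gamma$, we obtain

$$\mathbb E\big[e^{-\langle H,\tilde M_n+D_n\rangle}\mid\mathcal W_n\big]=\exp\Big(\tfrac12|H\tilde V_n^{1/2}|^2+\tfrac12|h|^2\Big).$$

This holds for every $H$, and it is the Laplace transform of the asserted Gaussian law. ∎

**Lemma 4 (The key's contribution is negligible).** *Along any sequence of experiments with $\kappa$ bounded and $\lambda_{\min}(W_T)\overset p\to\infty$,*

$$W_T^{-1/2}F_TW_T^{-1/2}\overset p\to0,\qquad D_TW_T^{-1/2}\overset p\to0.$$

*Proof.* If $\ell_t\le L$, then $W_t\preceq e^LI$. Separating the rounds with $\ell_t\le L$ from the others gives $F_T\preceq e^LI+L^{-q/2}W_T$. Let $n\to\infty$ and then $L\to\infty$ to obtain the first claim.

For the second, write $D_T=D_0+\sum_{t\le T}\xi_t\phi_t^\top$, where $\xi_t=\sum_m m^2R_m^\top\xi_{t,m}$. We have $\mathbb E|D_0|^2=d\kappa^2$, so $D_0W_T^{-1/2}\overset p\to0$. Each $\xi_t$ is centered and independent of $\mathcal F_{t-1}$, with $\mathbb E|\xi_t|^2=\kappa^2$.

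Let $D^{(j)}$ be the part of the sum over rounds with $2^j\le\ell_t<2^{j+1}$. Apply Lemma 1 with $G_0=0$ and

$$\psi_t=2^{jq/4}\phi_t\,1\{2^j\le\ell_t<2^{j+1}\}.$$

Each $\psi_t$ equals $\tilde z_t$ times a scalar in $[0,1]$. The associated matrices therefore satisfy $\Lambda_t\preceq W_t$ and $\log\det\Lambda_t\le2^{j+1}$ for all $t$. Hence

$$\mathbb E|D^{(j)}W_T^{-1/2}|\le\big(\mathbb E|D^{(j)}\Lambda_T^{-1/2}|^2\big)^{1/2}\le2\kappa\,2^{-j(q-2)/4}.$$

These bounds are summable in $j$, uniformly in $n$. For each fixed $j$, we also have $|D^{(j)}|\le e^{2^j}|D^{(j)}\Lambda_T^{-1/2}|=O_p(1)$, so $D^{(j)}W_T^{-1/2}\overset p\to0$. Truncating the sum over $j$ proves the claim. ∎

**Lemma 5 (Square roots).** *For positive definite matrices $V$ and $W$,*

$$|I-V^{-1/2}W^{1/2}|\le\|V^{-1/2}W^{1/2}\|\;|W^{-1/2}VW^{-1/2}-I|.$$

*In particular, $W^{-1/2}VW^{-1/2}\to I$ implies $W^{1/2}V^{-1/2}\to I$, regardless of condition numbers.*

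*Proof.* Take orthonormal eigenbases with $V^{1/2}v_i=p_iv_i$ and $W^{1/2}w_j=r_jw_j$. Then

$$v_i^\top(I-V^{-1/2}W^{1/2})w_j=(1-r_j/p_i)\,v_i^\top w_j.$$

The corresponding entry of $V^{-1/2}(V-W)W^{-1/2}$ is this number multiplied by $1+p_i/r_j\ge1$. Sum the squares and use

$$V^{-1/2}(V-W)W^{-1/2}=V^{-1/2}W^{1/2}\big(W^{-1/2}VW^{-1/2}-I\big)$$

to obtain the inequality. The last assertion follows by transposition, since $\|V^{-1/2}W^{1/2}\|^2=\|(W^{-1/2}VW^{-1/2})^{-1}\|\to1$. ∎
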